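# On the Number of Bits Needed for Curved Decision Boundaries in Quantized Networks with One Hidden Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

No quantization-aware training algorithm can outperform the best network that its quantization levels allow. Wong and Wai (2024) found that widening a binary network with one hidden layer did not produce a satisfactory curved decision boundary, and they suggested adding layers. We determine how far adding bits can go instead. Our networks have quantized input weights, real biases and unrestricted width. The labels come from a region that is star-shaped with respect to a ball and lies in the concentric ball $\kappa$ times larger. In the plane, the least bit width at which one fixed set of levels classifies every such finite data set without error is $\frac12\log_2\kappa+O(\log\log\kappa)$, independently of the sample size and the margin. With fewer bits, there are such data on which no network has logistic loss below $\log 2$. In dimension three and higher, this failure occurs at every bit width and for every $\kappa>1$. The planar construction rests on a uniqueness theorem for discrete X-rays in finely spaced rational directions. That theorem is false for equally spaced directions, however many are used.

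## 1 INTRODUCTION

### 1.1 What a Better Training Algorithm Cannot Repair

Quantization restricts the weights of a neural network to a small set of levels. Training then becomes a constrained optimization problem, for which methods such as `ASkewSGD` (Leconte et al., 2023) and `SGDA` seek stationary points of a relaxation. Whatever their convergence guarantees, the final quantized loss is at least the optimal value of the constrained problem.

Wong and Wai (2024) meet this limit in their two moons experiment (Task II). Their network has two inputs, one hidden layer and binary weights. They report that it cannot form an irregular, curved boundary, that more neurons do not help, and that more layers appear necessary. Their conclusion asks how many bits good accuracy requires and what over-parameterization can achieve.

### 1.2 Trading Bits for Curved Boundaries

With $b$-bit input weights in the plane, the neurons can face at most $4^b$ directions. A finite set of directions always leaves a positive worst-case error in regression. One might therefore expect that following a curve more closely, or separating more samples along it, requires more bits.

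For planar star-shaped regions this expectation is wrong. Once the bit width passes a threshold determined by one shape parameter, width alone removes all classification error. We locate the threshold and show that it is infinite in higher dimensions.

### 1.3 Contributions

- We give lower bounds for one hidden layer that hold for every activation, width and training algorithm. For $\kappa$-star-shaped regions, $\frac12\log_2\kappa-O(\log\log\kappa)$ bits are necessary in the plane. No finite number suffices when $d\ge3$ and $\kappa>1$ (Theorem 1).
- We prove a matching planar construction, using real biases and unrestricted width. Specially chosen rational levels need $\frac12\log_2\kappa+O(\log\log\kappa)$ bits, and the usual integer levels need at most $\log_2\kappa+O(1)$ (Theorem 3 and Corollary 1).
- Our main tool is a uniqueness theorem (Theorem 2). It also shows that $O(\kappa)$ fixed X-rays distinguish the lattice points of any $\kappa$-star-shaped planar region from every other finite lattice set (Corollary 2).

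## 2 RELATED WORKS

### 2.1 Expressiveness of Quantized Networks

Yayla et al. (2021) use a four-point identity to show that binary networks with one hidden layer are not universal on real inputs. They also prove universality with two hidden layers. Güntürk and Li (2021) obtain approximation rates for deep one-bit networks. Zadeh and Constantinides (2026) study how well scalar levels represent directions.

For sums of $n$ arbitrary ridge functions, the worst-case error on Sobolev functions of smoothness $r$ has order $n^{-r/(d-1)}$; see Geuchen et al. (2024) and the work of Maiorov discussed there. This bound concerns function values. It does not prevent a network from having the correct sign.

### 2.2 Switching Components and X-rays

The closest earlier work is in tomography. An X-ray of a finite set counts its points on each line in a given direction. Sets cut out by the sign of a ridge sum are called additive, and they are determined by the corresponding X-rays (Fishburn et al., 1991).

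Our lower bounds use the classical alternating subset-sum configuration, which goes back to Lorentz (1949). Gardner (1992) showed that no finite set of X-rays determines all star-shaped polygons. Theorem 1(a) is a quantitative statement of this kind.

Gardner and McMullen (1980) identified affinely regular polygons as the obstruction to distinguishing convex bodies by X-rays. Gardner and Gritzmann (1997) used $p$-adic valuations of cross-ratios to prove that any seven lattice directions distinguish convex lattice sets *from one another*. Lemma 8 is a form of their arithmetic argument.

Classification needs a different statement, in which the competing configuration is arbitrary and weighted. To our knowledge, no bound depending only on $\kappa$ was known for this problem, even for convex regions.

## 3 PRELIMINARIES

### 3.1 Formalization of the Classification Problem

Let $\mathcal Q\subset\mathbb R$ be a finite set of at least two levels. It uses $b$ bits if $|\mathcal Q|\le2^b$.

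**Definition 1.** A *$\mathcal Q$-network* is a function

$$F(x)=\sum_{i=1}^m c_i\max\{0,w_i^\top x+\beta_i\},\qquad w_i\in\mathcal Q^d,\quad c_i,\beta_i\in\mathbb R.$$

A *$\mathcal Q$-ridge sum* is a function $\sum_{w\in\mathcal Q^d}g_w(w^\top x)$ with arbitrary $g_w:\mathbb R\to\mathbb R$.

Ridge sums include all networks with one hidden layer and input weights in $\mathcal Q$, whatever their activations, biases and per-neuron scales.

**Definition 2.** A compact set $K\subset\mathbb R^d$ is *$\kappa$-star-shaped* if there are closed balls $B(o,r)\subset K\subset B(o,\kappa r)$ such that $K$ contains every segment from $B(o,r)$ to $K$. A *data set labelled by $K$* is a finite list $(x_i,y_i)$, with $y_i=1$ if $x_i\in K$ and $y_i=-1$ otherwise.

Every convex body between two such balls qualifies. So do non-convex regions with arbitrarily many oscillations. We say that $F$ *classifies* the data if $y_iF(x_i)>0$ for all $i$. Its *logistic loss* is the mean of $\log(1+e^{-y_iF(x_i)})$.

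**Definition 3.** Let $b_d(\kappa)$ be the least $b$ for which some $b$-bit set $\mathcal Q$ has the following property: every data set labelled by a $\kappa$-star-shaped subset of $\mathbb R^d$ is classified by a $\mathcal Q$-network.

### 3.2 Ghosts and Linear Duality

**Definition 4.** A *ghost* for a finite family of nonzero vectors $w$ is a nonzero, finitely supported signed measure with total mass zero on every hyperplane $\{w^\top x=u\}$. A *$\mathcal Q$-ghost* is a ghost for $\mathcal Q^d\setminus\{0\}$.

**Lemma 1. (Alternative)** For every data set, exactly one of the following holds.

(a) Some $\mathcal Q$-network classifies it. The output weights can then be taken in $\{-1,1\}$, and the logistic loss can be made arbitrarily small.

(b) There are integers $\lambda_i\ge0$ such that $\sum_i\lambda_iy_i\delta_{x_i}$ is a $\mathcal Q$-ghost. If sample $i$ is listed $\lambda_i$ times, every $\mathcal Q$-ridge sum then has logistic loss at least $\log2$.

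*Proof.* Translates of the ReLU span all functions on a finite subset of $\mathbb R$. Networks and ridge sums therefore have the same restrictions to the data. By Gordan's theorem of the alternative, either one of them classifies the data, or there is a nonzero $\lambda\ge0$ with $\sum_i\lambda_iy_iF(x_i)=0$ for all of them, but not both.

In the first case, perturb the output weights to rational numbers, clear denominators and repeat neurons. Repeating the whole network drives the loss to zero.

In the second case, the condition on $\lambda$ says that $\sum_i\lambda_iy_i\delta_{x_i}$ is a ghost. This is a linear system with integer coefficients, so $\lambda$ can be taken integral. Jensen's inequality gives the loss bound. □

## 4 LOWER BOUNDS AT EVERY WIDTH

**Theorem 1.** There is an absolute constant $C$ with the following property. Suppose that one of these conditions holds:

(a) $d=2$ and $\kappa\ge C|\mathcal Q|^2\log|\mathcal Q|$;

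(b) $d\ge3$ and $\kappa>1$;

(c) $d=2$, $\kappa>1$, and for some integer $M\geq1$ the angle of every nonzero $w\in\mathcal Q^2$ is a multiple of $\pi/M$.

Then some data set labelled by a $\kappa$-star-shaped region is classified by no $\mathcal Q$-ridge sum. On this data set, every $\mathcal Q$-ridge sum has logistic loss at least $\log2$.

The zero function has loss $\log2$, so no training algorithm improves on it for these data. Case (c) includes binary and ternary levels. The proof is in Appendix A.

## 5 EXACT CLASSIFICATION IN THE PLANE

We describe a finite family of planar line directions by its $\pi$-periodic set of angles $S\subset\mathbb R$. Its *mesh* is the largest difference between consecutive elements. A direction is *rational* if it is parallel to a nonzero integer vector.

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Let $K\subset\mathbb R^2$ be $\kappa$-star-shaped, and let $S$ be a finite family of rational directions with mesh at most $c/\kappa$. Let $\mu$ be a finitely supported signed measure that is nonnegative on $K$ and nonpositive outside $K$. If $\mu$ has mass zero on every line with direction in $S$, then $\mu=0$.

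Rationality cannot be dropped: the polygon in the proof of Theorem 1(c) is a counterexample for any number of equally spaced directions.

The proof is deferred to Appendix B. We add up the mass of $\mu$ in angular order around $K$. The resulting function cannot decrease along suitably oriented chords in the directions of $S$, so these chords send maxima to maxima. Comparing maxima with minima shows that consecutive maxima go to consecutive maxima. The first moments of $\mu$ between the maxima then satisfy linear recurrences. These recurrences force seven roots of unity to have rational cross-ratios, which is impossible.

**Theorem 3.** Let $\mathcal Q\subset\mathbb Q$, and suppose that the directions of $\mathcal Q^2\setminus\{0\}$ have mesh at most $c/\kappa$. Let $K\subset\mathbb R^2$ be $\kappa$-star-shaped.

(a) Every data set labelled by $K$ is classified by a $\mathcal Q$-network with output weights $\pm1$ and arbitrarily small logistic loss.

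(b) For every compact set $E$ disjoint from $\partial K$, some $\mathcal Q$-network with output weights $\pm1$ is positive on $E\cap K$ and negative on $E\setminus K$.

*Proof.* The level lines of the neurons have rational directions with the same mesh. Theorem 2 excludes alternative (b) of Lemma 1, which proves (a).

For (b) we use box-spline averaging (de Boor et al., 1993). Let $e_1,\dots,e_M\in\mathbb Z^2$ represent the directions of the level lines, and let $\nu_i$ be the uniform probability measure on the segment $[0,e_i]$. Choose a continuous, compactly supported $\phi_0\ge0$ that is positive on $[-1,1]^2$. Put $\phi=\phi_0*\nu_1*\dots*\nu_M$.

By (a), some network $F$ classifies the points of $h\mathbb Z^2$ within distance 1 of $E$. Define

$$\widetilde F(x)=\sum_{z\in\mathbb Z^2}F(hz)\,\phi(x/h-z).$$

For small $h$ and $x\in E$, the weights are nonnegative and not all zero. All contributing points have the label of $x$, so $\widetilde F$ has the correct strict sign on $E$.

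Consider a neuron that is constant along $e_i$. Its contribution before convolution with $\nu_i$ is $he_i$-periodic, and that convolution averages it over a period. Its contribution to $\widetilde F$ is therefore constant along $e_i$. Thus $\widetilde F$ is a ridge sum with continuous profiles. Approximate these uniformly by ReLU sums on the projections of $E$, and make the output weights $\pm1$ as in Lemma 1. □

## 6 CONSEQUENCES FOR BIT WIDTH

**Corollary 1.** For $\kappa\ge4$,

$$\tfrac12\log_2\kappa-\tfrac12\log_2\log_2\kappa-O(1)\le b_2(\kappa)\le\tfrac12\log_2\kappa+\log_2\log_2\kappa+O(1).$$

In the plane, the integer levels $\{-2^{b-1},\dots,2^{b-1}-1\}$ suffice with $b=\log_2\kappa+O(1)$. For $d\ge3$ and $\kappa>1$, we have $b_d(\kappa)=\infty$.

*Proof.* The lower bounds follow from Theorem 1. For integer levels put $R=2^{b-1}-1$. The vectors $(R,j)$ and $(j,R)$ with $|j|\le R$ have mesh at most $1/R$, so Theorem 3 applies once $R\ge\kappa/c$.

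For the sharper upper bound, let $R\ge2$ be a power of two and put

$$\mathcal A=\{2^{-e}(1+j/R):0\le e\le2\log_2R,\ 0\le j<R\},\qquad \mathcal B=\{1+i/R^2:0\le i\le R\},$$

with integer indices. The set $\mathcal Q=\{0\}\cup\mathcal A\cup(-\mathcal A)\cup\mathcal B$ has $O(R\log R)$ elements.

For $y\in[R^{-2},1]$, the least $a\in\mathcal A$ with $a\ge y$ satisfies $a/y\in[1,1+1/R]$. Some $a'\in\mathcal B$ is within $R^{-2}$ of $a/y$, and then $|a/a'-y|\le R^{-2}$. Smaller slopes are approximated by zero. Changing signs and swapping coordinates shows that the mesh is at most $2R^{-2}$. Take $R$ of order $\sqrt\kappa$. □

**Corollary 2.** For every $\kappa\ge1$ there is a set of $O(\kappa)$ lattice directions with the following property. For every $\kappa$-star-shaped $K\subset\mathbb R^2$, the X-rays in these directions distinguish $K\cap\mathbb Z^2$ from every other finite $E\subset\mathbb Z^2$.

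*Proof.* Choose rational directions of mesh at most $c/\kappa$, and apply Theorem 2 to $\mathbb 1_{K\cap\mathbb Z^2}-\mathbb 1_E$. □

**The two moons architecture.** Theorem 1(c) applies to the network of Wong and Wai (2024) and to every widening of it. With binary weights, one hidden layer fails even on some nearly circular regions. However, a second hidden layer is not the only remedy in the plane. With real biases, a bit width depending only on $\kappa$ is enough.

## 7 CONCLUSION

For one hidden layer with real biases and unrestricted width, exact classification of $\kappa$-star-shaped regions costs $(\frac12+o(1))\log_2\kappa$ bits in the plane. For $\kappa>1$, no finite bit width suffices in higher dimensions.

These results concern the optimum of the training problem. They do not show that `ASkewSGD` or `SGDA` reaches it. We have not computed the constant $c$ or bounded the width needed with output weights $\pm1$. For consecutive integer levels, the leading coefficient of $\log_2\kappa$ remains between $\frac12$ and $1$.

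## A PROOF OF THEOREM 1

In each case we give a labelled list with $\sum_i y_iF(x_i)=0$ for every ridge sum $F$. Both conclusions then follow as in Lemma 1. The region is

$$K=\bigcup_{i:\,y_i=1}\operatorname{conv}\big(B(0,1)\cup\{x_i\}\big),$$

which is star-shaped with respect to $B(0,1)$. We must check that it lies in $B(0,\kappa)$ and misses the negative samples.

For (a) and (b), choose nonzero vectors $e_1,\dots,e_M$ such that each $w\in\mathcal Q^d$ is orthogonal to one of them. For $I\subset\{1,\dots,M\}$ put

$$x_I=x_*+\varepsilon\sum_{i\in I}e_i,\qquad y_I=(-1)^{|I|}.$$

If $w^\top e_i=0$, pairing $I$ with $I\triangle\{i\}$ gives $\sum_Iy_Ig_w(w^\top x_I)=0$.

**(a)** Let $\alpha_1,\dots,\alpha_M$ be the directions of the level lines, with $M\le|\mathcal Q|^2$. The angles $\theta\in\mathbb R/\pi\mathbb Z$ at distance at least $\pi/(4M)$ from all of them form a set of measure at least $\pi/2$. Averaging over this set gives a $\theta$ with

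$$\Sigma:=\sum_i|\cot(\theta-\alpha_i)|=O(M\log(2M)).$$

Use orthonormal coordinates in which $\theta$ is vertical. Take $e_i=(1,t_i)$ along $\alpha_i$, so that $\sum_i|t_i|=\Sigma$, and take $x_*=(0,\Sigma+2)$.

Oppositely labelled points differ horizontally by at least $\varepsilon$ and vertically by at most $\varepsilon\Sigma$. The line joining them therefore makes an angle of at least $\arcsin(1/\sqrt{1+\Sigma^2})$ with the vertical. As $\varepsilon\to0$, the cone from a sample to $B(0,1)$ has axis tending to the vertical and half-angle tending to $\arcsin(1/(\Sigma+2))$, which is smaller. For small $\varepsilon$, the region $K$ thus misses the negative samples and lies in $B(0,\Sigma+3)$.

**(b)** Since $d\ge3$, every $e_i$ can be chosen with last coordinate zero. Taking $\|e_i\|=2^i$ makes the subset sums distinct. Put $x_*=(0,\dots,0,h)$ with $1<h<\kappa$, and take $\varepsilon$ small enough that the samples lie in $B(0,\kappa)$. They all lie in the hyperplane $x_d=h$, which meets $K$ only at the positive samples.

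**(c)** Take $1<h<\kappa$. On the circle of radius $h$, use the $2M$ points with angles $(k+\frac12)\pi/M$ and labels $(-1)^k$. Reflection in the axis spanned by any nonzero $w\in\mathcal Q^2$ preserves $w^\top x$ and exchanges the labels. The circle meets $K$ only at the positive samples. □

## B PROOF OF THEOREM 2

Suppose that $\mu\ne0$ satisfies the hypotheses. Let $\gamma$ be the mesh of $S$, and put $\eta=8\kappa\gamma\le8c$. Constants in $O(\cdot)$ are absolute, and we take $c$ small enough for the finitely many comparisons below. We use the nested intervals

$$J_1=[\tfrac1{500},\tfrac16]\subset J_2=[\tfrac1{1000},\tfrac15]\subset J_3=[\tfrac1{2000},\tfrac29]\subset(0,\tfrac14).$$

**Normalization.** Translate and rescale so that the inner ball is $B(0,1)$. The gauge $g(x)=\inf\{t>0:x\in tK\}$ satisfies $g(x+y)\le g(x)+\|y\|$, because $K$ contains the segment from $x/g(x)$ to $y/\|y\|$. Hence the radial function $\rho(\theta)$ of $K$ has a 1-Lipschitz reciprocal.

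Enlarge $K$ slightly and mollify $1/\rho$. Then translate $\mu$ by a small generic vector. We may now assume that:

- $\rho$ is smooth, $1\le\rho\le2\kappa$, and $|(1/\rho)'(\theta)|\le1$;
- positive atoms lie inside $K$ and negative atoms lie outside;
- no atom is at the origin, and no two atoms lie on one ray from it.

Parametrize $\partial K$ by $s=\int_0^\theta\rho\in\mathbb R$, and write $\theta(s)$ and $\rho(s)$ accordingly. Then $|\partial_s\log\rho|\le1$. A subset of $\mathbb R$ is called *periodic* if it is invariant under a full turn.

**Chords.** For any real $\alpha$, put

$$\mathbf e_\alpha=(\cos\alpha,\sin\alpha),\qquad \mathbf n_\alpha=(-\sin\alpha,\cos\alpha),\qquad h_\alpha(s)=\rho(s)\sin(\theta(s)-\alpha).$$

We have $\partial_sh_\alpha=\cos(\theta-\alpha)+h_\alpha\,\partial_s\log\rho$ and $\partial_\alpha h_\alpha=-\rho\cos(\theta-\alpha)$. Where $0\le h_\alpha\le\frac14$, the cosine has absolute value at least $\sqrt{15}/4$. There $\partial_sh_\alpha$ has the sign of the cosine, and

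$$\tfrac23\le|\partial_sh_\alpha|\le\tfrac43.\tag{1}$$

Thus, for $0<u<\frac14$, exactly two parameters $s<t$ with angles in $(\alpha,\alpha+\pi)$ satisfy $h_\alpha=u$. In that angular range, $h_\alpha>u$ exactly between them. They are the ends of the chord $K\cap\{\mathbf n_\alpha^\top x=u\}$.

We call $s$ its *entry*, $t=\sigma_\alpha(s)$ its *exit*, and $u$ its *level*. The entry has angle less than $\alpha+\pi/2$. Differentiating $h_\alpha(t)=h_\alpha(s)$ gives

$$\tfrac12\le-\partial_s\sigma_\alpha(s)\le2,\qquad \tfrac12\le\frac{\partial_\alpha\sigma_\alpha(s)}{\rho(s)+\rho(t)}\le2.\tag{2}$$

In particular:

**(T)** When a chord is turned about its entry, its level changes at most twice as fast as its exit. Turning it by at most $\gamma$ moves the exit by at most $\eta$.

A *move* is a step $s\mapsto\sigma_\alpha(s)$ with $\alpha\in S$. Reflecting the plane in a coordinate axis preserves our hypotheses and exchanges moves with inverse moves.

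**Lemma 2. (Spreading)** Let $X\subset\mathbb R$ be nonempty, periodic and closed under moves with level in $J_2$. Then every real number is within $\eta$ of a point of $X$. The same holds for inverse moves.

*Proof.* Let $Y$ be the set of numbers within $\eta$ of a point of $X$.

*Claim 1. If $s\in Y$ and $t=\sigma_\beta(s)$ for a real $\beta$, with level in $J_1$, then $t\in Y$.*

Choose $x\in X$ with $|x-s|\le\eta$. By (2), $|\sigma_\beta(x)-t|\le2\eta$. Turn this chord about $x$ until its exit is $t$, and then turn it to a nearest angle in $S$. By (1) and (T), its level stays within $O(\eta)$ of $J_1$, hence in $J_2$. The final exit belongs to $X$ and is within $\eta$ of $t$.

*Claim 2. $Y=\mathbb R$.*

Work with polar angles. Put $g(\theta)=1/\rho(\theta)$ and $f(\theta)=g(\theta)+g(\theta+\pi)$. A chord of level $u\le\frac16$ entering at $\theta$ exits at $\theta+\pi-D$, where

$$D=\arcsin(ug(\theta))+\arcsin(ug(\theta+\pi-D)).$$

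Since $g$ is 1-Lipschitz and at most 1,

$$u(f(\theta)-D)\le D\le1.1\,u(f(\theta)+D).$$

It follows that $\frac67uf(\theta)\le D\le1.35\,uf(\theta)$. As $f$ is 2-Lipschitz, it differs from $f(\theta)$ by at most $0.45f(\theta)$ on $[\theta-D,\theta]$. Therefore

$$\frac u2\le\int_{\theta-D}^{\theta}\frac{d\theta'}{f(\theta')}\le3u.$$

As $u$ ranges over $J_1$, this integral takes every value in $[\frac3{500},\frac1{12}]$.

Use the coordinate $\int_0^\theta1/f$. Since $f$ is $\pi$-periodic, a half turn is a translation by a constant $L$. By Claim 1, $Y$ is closed under translation by every number in $L-[\frac3{500},\frac1{12}]$. Iterating shows that $Y$ contains an interval longer than a period, so $Y=\mathbb R$.

The statement for inverse moves follows by reflection. □

**The cumulative mass.** Let $\Psi$ be a step function on $\mathbb R$ that jumps by $\mu(\{x\})$ at each parameter whose ray contains an atom $x$. It is nonconstant, and it is periodic because $\mu$ has total mass zero. An open interval between consecutive jumps is a *peak* if $\Psi$ attains its global maximum there, and a *trough* if it attains its global minimum there.

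For a chord with entry $s$, exit $t$ and level $u$, let $H=\{\mathbf n_\alpha^\top x>u\}$. Let $V$ be the sector from angle $\theta(s)$ to $\theta(t)$, with or without either bounding ray.

**Lemma 3. (Monotonicity)** Every restriction $\nu$ of $\mu$ satisfies

$$\nu(V)-\nu(H)=|\nu|(V\triangle H)\ge0.\tag{3}$$

If $\alpha\in S$ and $s$ lies in a peak, then $t$ lies in a peak, and $V$ and $H$ contain the same atoms. Similarly, inverse moves send troughs into troughs.

*Proof.* On a ray in $V$, the boundary point of $K$ satisfies $\mathbf n_\alpha^\top x\ge u$. Hence $V\setminus H\subset K$. On a ray meeting $H\setminus V$, the boundary point satisfies $\mathbf n_\alpha^\top x\le u$. Hence $H\setminus V$ misses $K$. The signs of $\nu$ now give (3).

If $\alpha\in S$, then $\mu(H)=0$. Apply (3) to $\mu$, once with the exit ray included and once without it. Both one-sided limits of $\Psi$ at $t$ are at least $\Psi(s)=\max\Psi$. Thus $t$ lies in a peak and $|\mu|(V\triangle H)=0$.

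Reflection replaces $\Psi(s)$ by $-\Psi(-s)$, which gives the last statement. □

Lemmas 2 and 3 show that

$$\text{an interval missing all peaks, or missing all troughs, has length at most }2\eta.\tag{4}$$

List the peaks in increasing order as $(P_j)_{j\in\mathbb Z}$. The *gap* $G_j$ is the closed interval between $P_j$ and $P_{j+1}$. By (4), peaks and gaps have length at most $2\eta$.

Let $\mu_j$ be the restriction of $\mu$ to the rays over $G_j$. It is nonzero and has total mass zero. Define its first moment

$$v_j=\int x\,d\mu_j(x).$$

The sequence $(v_j)$ is periodic. Its sum over a period is $\int x\,d\mu$, which is zero because the line sums of $\mu$ vanish in two independent directions.

**Lemma 4. (Positive Moments)** If $\alpha\in S$ and $G_j$ contains an entry for $\alpha$ with level in $J_3$, then $\mathbf n_\alpha^\top v_j>0$.

*Proof.* By (1) and (4), all points of $P_j\cup G_j\cup P_{j+1}$ are entries for $\alpha$. Choose $s_0\in P_j$ and $s_1\in P_{j+1}$, with levels $u_0<u_1$ and exits $t_0>t_1$. Let $\mu'$ be the restriction of $\mu$ to the rays over $[t_1,t_0]$. By Lemma 3,

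$$\mu\big|_{\{u_0<\mathbf n_\alpha^\top x\le u_1\}}=\mu_j+\mu'.\tag{5}$$

Consider an intermediate level $u$ whose exit $t$ is not a jump, with half-plane $H_u$ and sector $V_u$. The measure (5) has zero line sums in direction $\alpha$. Using (3) for $\mu'$,

$$\mu_j(H_u)=-\mu'(H_u)\ge-\mu'(V_u)=\Psi(t_1)-\Psi(t)\ge0.$$

Since $\mu_j$ has total mass zero,

$$\mathbf n_\alpha^\top v_j=\int_{u_0}^{u_1}\mu_j(H_u)\,du\ge0.\tag{6}$$

Let $\alpha'$ be the element of $S$ just below $\alpha$. Replacing $\alpha$ by $\alpha'$ changes the levels by at most $\eta$, so the same argument gives $\mathbf n_{\alpha'}^\top v_j\ge0$.

Suppose that (6) is zero. Then $\mu_j$ has mass zero on every line of direction $\alpha$. Its atoms have angles in $(\alpha,\alpha+\pi/2)$. On each such line, its negative atoms lie beyond the entry point in direction $\mathbf e_\alpha$, and its positive atoms lie before it. Hence $\mathbf e_\alpha^\top v_j<0$, and $v_j$ is a negative multiple of $\mathbf e_\alpha$. But $\mathbf n_{\alpha'}^\top\mathbf e_\alpha=\sin(\alpha-\alpha')>0$, which contradicts $\mathbf n_{\alpha'}^\top v_j\ge0$. □

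In this situation, $\sigma_\alpha$ maps each of $P_j$ and $P_{j+1}$ into a peak. We call the gaps between these two peaks the *children* of $G_j$. They lie in $\sigma_\alpha(G_j)$. Let $\tau_j$ be the number of troughs in $G_j$.

**Lemma 5. (Children)** Under the hypothesis of Lemma 4, $G_j$ has at least one child, and

$$\sum_{G_k\text{ child}}\mathbf n_\alpha^\top v_k=-\mathbf n_\alpha^\top v_j,\qquad \sum_{G_k\text{ child}}\tau_k\le\tau_j.$$

*Proof.* Integrating $\mathbf n_\alpha^\top x$ against (5) gives the identity. Its right side is nonzero, so there is a child. Thus moves with level in $J_3$ send consecutive peaks into distinct peaks.

By reflection, inverse moves send consecutive troughs into distinct troughs. This also holds at levels within $O(\eta)$ of $J_3$, because the proof of Lemma 4 only uses a fixed distance from $0$ and $\frac14$. Since $\sigma_\alpha^{-1}$ is monotone, the troughs in the children map into distinct troughs of $G_j$. □

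**Lemma 6. (No Splitting)** For every $\alpha\in S$ there is an integer $r_\alpha$ with the following property. If $G_j$ contains an entry for $\alpha$ with level in $J_2$, then its only child is $G_{r_\alpha-j}$, and

$$\mathbf n_\alpha^\top v_{r_\alpha-j}=-\mathbf n_\alpha^\top v_j<0.\tag{7}$$

*Proof.* Reading the periodic sequence $(\tau_j)$ from any position, in either direction, gives finitely many infinite words. Let $\omega_1\omega_2\dots$ be the lexicographically least. It has infinitely many positive letters.

A *$q$-window* is a run of $q$ consecutive gaps, with a reading direction, whose trough counts are $\omega_1,\dots,\omega_q$. Its *core* is the interval consisting of the first $q-1$ gaps and the $q$ peaks that precede the gaps of the window in the reading direction.

Choose the least $q$ such that $\omega_q>0$ and some $q$-window has a core longer than $2\eta$.

*Claim 3. Every $q$-window, including its adjacent peaks, has length at most $10\eta$.*

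By (4), there is a largest $q'<q$ with $\omega_{q'}>0$. The window consists of five pieces: the core of a $q'$-window, gap number $q'$, an interval without troughs, gap number $q$, and a final peak. Each has length at most $2\eta$, by the choice of $q$ or by (4).

*Claim 4. Suppose that a point in the core of a $q$-window is an entry for $\alpha\in S$ with level in $J_2$. Then each of the first $q-1$ gaps has one child, and $\sigma_\alpha$ maps the core into the core of a $q$-window.*

By Claim 3, Lemma 5 applies to all $q$ gaps. Their children form $q$ consecutive nonempty blocks, read in the opposite direction. Block $i$ contains at most $\omega_i$ troughs. Let $\omega'$ be the infinite word that starts with these blocks. Its first $i$ letters lie in the first $i$ blocks, so

$$\omega'_1+\dots+\omega'_i\le\omega_1+\dots+\omega_i\qquad(i\le q).$$

Lexicographic minimality forces $\omega'_i=\omega_i$ for all $i\le q$.

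If one of the first $q-1$ blocks had two or more gaps, the first $q$ letters of $\omega'$ would lie in those blocks. Their sum would be at most $\omega_1+\dots+\omega_{q-1}$, contradicting $\omega_q>0$. So these blocks are single gaps, and the peaks adjacent to the original gaps map into the peaks adjacent to them. This proves the claim.

Let $X$ be the union of the cores of all $q$-windows. By Claim 4, its complement is periodic and closed under inverse moves with level in $J_2$. Since $X$ contains an interval longer than $2\eta$, Lemma 2 shows that the complement is empty.

Every gap therefore lies in a core, and Claim 4 gives it one child. Consecutive gaps have consecutive children in reverse order, which defines $r_\alpha$. Equation (7) follows from Lemmas 4 and 5. □

Let $z_j$ be the left endpoint of $G_j$, and put $\delta=\frac1{50}$. By (4), $0<z_{j+1}-z_j\le4\eta$.

**Lemma 7. (Local Relations)** For every $k\in\mathbb Z$ there are pairwise nonparallel vectors $\mathbf n_1,\dots,\mathbf n_7$ of rational direction, and integers $0=a_1<\dots<a_7=\Delta$, such that:

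(a) whenever $|z_l-z_k|\le\delta$, some $y_l\in\mathbb R^2$ satisfies $\mathbf n_i^\top v_{l+a_i}=\mathbf n_i^\top y_l<0$ for all $i$;

(b) $|z_l-z_k|\le\delta$ whenever $|l-k|\le4\Delta$.

*Proof.* Take the chord of level $\frac1{10}$ with exit $z_k$, and let $s$ be its entry. By (T), there are $\alpha_1<\dots<\alpha_7$ in $S$ with

$$|\sigma_{\alpha_i}(s)-z_k-20i\eta|\le\eta.$$

These angles lie in $(\theta(s)-\pi/2,\theta(s))$, so their directions are distinct. Put $\mathbf n_i=\mathbf n_{\alpha_i}$ and $a_i=r_{\alpha_i}-r_{\alpha_1}$.

By (1) and (T), every $s'$ with $|s'-s|\le\frac1{20}$ is an entry with level in $J_2$ for all $\alpha\in[\alpha_1,\alpha_7]$. From (2) and $|\partial_s\log\rho|\le1$ we get $\partial_\alpha\sigma_\alpha(s')\le5\,\partial_\alpha\sigma_\alpha(s)$. Consequently,

$$\sigma_{\alpha_7}(s')-\sigma_{\alpha_1}(s')=O(\eta).\tag{8}$$

Some gap lies entirely within $3\eta$ of $s$. Its child under $\alpha_i$ lies within $6\eta$ of $\sigma_{\alpha_i}(s)$. Successive values of $\sigma_{\alpha_i}(s)$ differ by at least $18\eta$, so the $a_i$ are strictly increasing.

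If $|z_l-z_k|\le\delta$, then (2) gives $z_l=\sigma_{\alpha_1}(s')$ for some $s'$ with $|s'-s|\le\frac1{20}$. By Lemma 3, $s'$ lies in a gap $G_j$. Hence $l=r_{\alpha_1}-j$, and (7) proves (a) with $y_l=-v_j$.

Moreover, $G_{l+\Delta}\subset\sigma_{\alpha_7}(G_j)$, so (8) gives $z_{l+\Delta}-z_l=O(\eta)$. Applying this four times from $l=k$ gives $z_{k+4\Delta}\le z_k+\delta$. Applying it four times from the least $l$ with $z_l\ge z_k-\delta$ gives $l+4\Delta<k$. This proves (b). □

**Lemma 8. (Seven Roots of Unity)** No Möbius transformation sends seven distinct points of $\mathbb Q\cup\{\infty\}$ to roots of unity.

*Proof.* Extend the 5-adic valuation to the algebraic numbers, normalized so that $5$ has valuation 1. For a root of unity $\zeta\ne1$, the valuation of $1-\zeta$ is $1/(4\cdot5^{e-1})$ if $\zeta$ has order $5^e$, and zero otherwise. A cross-ratio of distinct roots of unity thus has valuation in $[-\frac12,\frac12]$. If it is rational, its valuation is zero.

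Möbius transformations preserve cross-ratios. Normalize the seven rational points to $\infty,0,1,x_1,\dots,x_4$. The numbers $x_i$, $1-x_i$ and $1-x_i/x_j$ for $i\ne j$ are cross-ratios, so all are 5-adic units. Then $0,1,x_1,\dots,x_4$ are six distinct residues modulo 5, which is impossible. □

**Completion of the proof.** Choose $k_0$ for which the number $\Delta$ in Lemma 7 is least, and fix its vectors $\mathbf n_i$ and integers $a_i$.

*Claim 5. If $\lambda\in\mathbb R^7$ and $\sum_i\lambda_i\mathbf n_i=0$, then $f_l:=\sum_i\lambda_i\mathbf n_i^\top v_{l+a_i}$ vanishes for all $l\in\mathbb Z$.*

By Lemma 7(a), $f_l=0$ when $|z_l-z_{k_0}|\le\delta$. If the claim fails, periodicity gives a least $k>k_0$ with $f_k\ne0$. Denote the data of Lemma 7 at $k$ by primes, so that $\Delta'\ge\Delta$. Since $z_{k-2\Delta'}\ge z_k-\delta>z_{k_0}-\delta$, we have

$$f_{k-2\Delta'}=\dots=f_{k-1}=0.\tag{9}$$

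Let $T$ be the shift $(Tv)_l=v_{l+1}$. For $i=3,4$, write $\mathbf n_i'=p_i\mathbf n_1'+q_i\mathbf n_2'$. Let $A(T)$ be the $2\times2$ polynomial matrix with rows

$$\big(\mathbf n_i'T^{a_i'}-p_i\mathbf n_1'T^{a_1'}-q_i\mathbf n_2'T^{a_2'}\big)^\top,\qquad i=3,4.$$

Lemma 7 gives $(A(T)v)_l=0$ for $|l-k|\le4\Delta'$. The polynomial $\chi=\det A$ has degree $e=a_3'+a_4'\le2\Delta'$, with nonzero leading coefficient $\det(\mathbf n_3',\mathbf n_4')$.

Multiplying by the adjugate of $A$ shows that $(\chi(T)v)_l=0$ for $k-4\Delta'\le l\le k+3\Delta'$. The definition of $f$ uses shifts between $0$ and $\Delta\le\Delta'$, so $(\chi(T)f)_{k-e}=0$. Together with (9), this gives $f_k=0$, a contradiction. The claim foll ows.

Now write $v_l=\sum_\zeta\hat v_\zeta\zeta^l$ as a finite Fourier sum over roots of unity, with nonzero $\hat v_\zeta\in\mathbb C^2$. The root $\zeta=1$ is absent because $(v_l)$ has mean zero. By Claim 5, for each $\zeta$ the numbers $\zeta^{a_i}\mathbf n_i^\top\hat v_\zeta$ satisfy every linear relation among the $\mathbf n_i$. Hence some $y\in\mathbb C^2$ satisfies

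$$\zeta^{a_i}\,\mathbf n_i^\top\hat v_\zeta=\mathbf n_i^\top y,\qquad i=1,\dots,7.$$

If $y$ and $\hat v_\zeta$ were linearly independent, the Möbius transformation $[\mathbf n]\mapsto\mathbf n^\top y/\mathbf n^\top\hat v_\zeta$ would contradict Lemma 8. So $y$ is a multiple of $\hat v_\zeta$. At most one of the numbers $\mathbf n_i^\top\hat v_\zeta$ is zero, and therefore all but at most one of the $\zeta^{a_i}$ coincide. In particular, $\zeta^{a_2-a_1}=1$ or $\zeta^{a_4-a_3}=1$.

Since $\zeta\ne1$, every Fourier mode cancels in the following sum:

$$\sum_{0\le i<a_2-a_1}\ \sum_{0\le j<a_4-a_3}v_{k_0+i+j}=0.$$

Here $0\le i+j\le\Delta$, so Lemma 7 gives $\mathbf n_1^\top v_{k_0+i+j}<0$ for every term. This contradiction proves Theorem 2. □
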